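# Variance-Optimal Stochastic Convex Optimization with Minibatch-Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of stochastic convex optimization when subgradients have variance at most $\sigma^2$ at each point. For $L$-Lipschitz convex losses on a domain of radius $B$ in $\mathbb R^d$, reaching excess risk $\varepsilon$ with probability $1-\delta$ takes
$$\Theta\Big(\frac{\sigma^2B^2}{\varepsilon^2}\log\frac1\delta+\log\log\min\Big\{d,\frac L\sigma\Big\}\Big)$$
samples, where $L=\infty$ is allowed. Earlier dimension-free guarantees for non-smooth losses grow with $L^2$, and we show that regularized empirical risk minimization does need a power of $L$. The upper bound comes from minibatch-prox followed by a few steps whose regularization grows doubly exponentially. A first-order version is optimal in samples, subgradient evaluations and memory at once. The lower bound holds for every learner, and shows that bounded variance alone does not give dimension-free learnability.

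## 1 Introduction

In stochastic convex optimization we receive i.i.d. convex losses $\ell(\cdot,\xi_1),\dots,\ell(\cdot,\xi_n)$ and are asked to solve
$$\min_{w\in\Omega}\ \phi(w):=\mathbb E_\xi[\ell(w,\xi)]\tag{1}$$
over a convex domain $\Omega\subset\mathbb R^d$ of radius $B$. The size of a subgradient $g(w,\xi)$ is described by a Lipschitz constant $L$, and its randomness by a variance bound
$$\mathbb E_\xi\|g(w,\xi)-\mathbb E_\xi g(w,\xi)\|^2\le\sigma^2\qquad\text{for each }w\in\Omega.\tag{2}$$
One can always take $\sigma\le L$, and the ratio $L/\sigma$ may be arbitrarily large. This happens when the losses share a steep component, or when each loss is itself an average over a large minibatch.

Stochastic gradient descent (SGD) reaches accuracy $\varepsilon$ with $O(L^2B^2/\varepsilon^2)$ samples. In high dimension this many *subgradient evaluations* are needed even without noise (Nemirovski and Yudin, 1983). The classical lower bound on the number of *samples* is only
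$$n(\varepsilon):=\sigma^2B^2/\varepsilon^2 .$$
For $\beta$-smooth objectives, accelerated SGD uses $O(n(\varepsilon)+\sqrt{\beta B^2/\varepsilon})$ samples (Lan, 2012). In both cases we would like to know whether the dependence on $L$ or $\beta$ is a statistical necessity, or only a consequence of using each sample once.

Minibatch-prox, which solves a regularized problem on each fresh minibatch, is the natural method with which to test this. Li et al. (2014) obtained a variance-dependent rate for it, under a condition that is ensured by taking the regularization above the smoothness constant. Wang, Wang and Srebro (2017) removed that condition by a stability argument. Their rate holds for non-smooth losses and any minibatch size, but has $L$ in place of $\sigma$.

Later guarantees keep one of the two constants. Chadha et al. (2022) give variance-dependent rates for proximal and model-based methods on smooth objectives. Agarwal et al. (2020) analyze repeated steps on the same minibatch for smooth Lipschitz losses. Liu and Tong (2024) show that regularized empirical risk minimization (ERM) succeeds with $O(\beta B^2/\varepsilon+(\sigma^2+L^2)B^2/\varepsilon^2)$ samples when $\phi$ is the sum of a $\beta$-smooth and an $L$-Lipschitz function. The dimension-free results we know that involve neither constant bound the *distance* from the output to an optimal or nearly optimal point (Asi and Duchi, 2019; Liu and Tong, 2024; Richtárik et al., 2024). Converting that distance into excess risk brings $L$ or $\beta$ back.

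| | Samples | Subgradient evaluations | Memory |
|---|---|---|---|
| Lower bound (large $d$) | $n(\varepsilon)+\log\log(L/\sigma)$ (Theorem 12) | $L^2B^2/\varepsilon^2$ | $1$ |
| SGD | $L^2B^2/\varepsilon^2$ | $L^2B^2/\varepsilon^2$ | $1$ |
| Minibatch-prox (Wang et al., 2017) | $L^2B^2/\varepsilon^2$ | – | $b$ |
| Regularized ERM | at least $(L/\sigma)^{2/3}$ (Proposition 1) | – | all samples |
| Theorem 5 | $n(\varepsilon)+\log\log(L/\sigma)$ | – | $b$ |
| Theorem 9 | $n(\varepsilon)+\log\log(L/\sigma)$ | $L^2B^2/\varepsilon^2$ | $1$ |
| Theorem 12, $L=\infty$ | $n(\varepsilon)+\log\log d$ | – | – |

*Table 1: Resources for non-smooth losses, up to constants, at constant confidence and for $\varepsilon\le\sigma B/4$. Memory counts stored samples and vectors, and $b\le n(\varepsilon)$ is the minibatch size.*

### Our contributions

- We show that minibatch-prox attains the rate $\sigma B/\sqrt{bT}$ after $T$ minibatches of any size $b$, provided it ends with about $\log\log(L\sqrt b/\sigma)$ localization steps. No smoothness is needed. Without any Lipschitz bound, $O(\log\log d)$ extra samples suffice.
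- We prove that the doubly logarithmic term is necessary. Every learner with $n$ samples has worst-case excess risk $\Omega\big(\frac{\sigma B}{\sqrt n}(L/\sigma)^{2^{-n}}\big)$, even if it sees each loss in full and has unlimited computation. Our algorithm matches the exponent $2^{-n}$ for every $n$. Together the two bounds give the sample complexity up to absolute constants (Theorem 12).
- We show that the saving in samples is computationally free. An inexact version has the runtime and memory of SGD, up to constants. A distributed version uses a number of communication rounds that does not depend on $L$.

**Notations.** The domain $\Omega\subset\mathbb R^d$ is compact, convex and contained in the Euclidean ball of radius $B$ around the origin, and $P_\Omega$ is the projection onto it. The maps $\ell$ and $g$ are jointly measurable, are integrable in $\xi$ for each $w$, and satisfy (2) and
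$$\ell(v,\xi)\ge\ell(w,\xi)+\langle g(w,\xi),v-w\rangle\qquad\text{for all }v,w\in\Omega .$$
Thus $\ell(\cdot,\xi)$ and $\phi$ are convex and lower semicontinuous. We assume $\|g\|\le L$ for some $L\in[\sigma,\infty]$, with $\sigma>0$. We write $w_*$ for a minimizer of (1) and $\phi_*=\phi(w_*)$.

A *learner* knows $\Omega,\sigma,L$, observes the $n$ sampled functions and their subgradient maps, and returns a point of $\Omega$, possibly at random. The average loss on a minibatch $I$ is $\phi_I$. Throughout, $\log\log x$ means $\log_2\log_2\max\{x,4\}$.

## 2 Regularized ERM for stochastic convex optimization

The standard way to make full use of a sample $I$ of size $n$ is to compute
$$\hat w=\arg\min_{w\in\Omega}\ \phi_I(w)+\frac\gamma2\|w\|^2 .\tag{3}$$
For a suitable $\gamma$ its excess risk is $O(LB/\sqrt n)$ (Shalev-Shwartz et al., 2009). No sharper analysis can replace $L$ by $\sigma$ here.

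**Proposition 1.** *For every $n\ge1$, $\gamma>0$ and $\sigma\le L<\infty$, there is a problem on which, with probability at least $1/2$, the solution of (3) satisfies*
$$\phi(\hat w)-\phi_*\ge\frac19\min\Big\{\frac{LB}{n},\ \frac{B\sqrt{L\sigma}}{n^{3/4}}\Big\}.$$

So regularized ERM needs $\Omega((L/\sigma)^{2/3})$ samples even for $\varepsilon=\sigma B/4$. The reason is that (2) controls the noise at each fixed point, whereas $\hat w$ depends on the sample. The population objective can rise with slope of order $L$ just before $\hat w$, while none of the sampled losses does. A fresh sample sees this rise and can correct for it. The correction depends on that sample and creates the same problem at a smaller scale. The next two sections determine how many corrections are needed.

## 3 The minibatch-prox algorithm with localization

We first analyze exact proximal steps, and then steps computed with a limited number of subgradients. In both cases $L<\infty$. The last subsection removes this assumption.

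### 3.1 Exact minibatch-prox

For $w\in\mathbb R^d$ and $\gamma>0$, define the minibatch and population proximal points
$$p_{I,\gamma}(w)=\arg\min_{v\in\Omega}\ \phi_I(v)+\frac\gamma2\|v-w\|^2,\qquad p_\gamma(w)=\arg\min_{v\in\Omega}\ \phi(v)+\frac\gamma2\|v-w\|^2 .$$
Denote the two minimum values by $\Phi_{I,\gamma}(w)$ and $\Phi_\gamma(w)$. These are Moreau envelopes, which Davis and Drusvyatskiy (2019) use to measure the progress of stochastic methods. We compare the two envelopes instead of the two risks at the new iterate. This comparison involves only the variance.

**Lemma 2.** *For a fixed $w\in\mathbb R^d$ and a minibatch $I$ of $b$ fresh samples,*
$$\Phi_\gamma(w)-\frac{\sigma^2}{2\gamma b}\le\mathbb E\,\Phi_{I,\gamma}(w)\le\Phi_\gamma(w),\qquad \mathbb E\|p_{I,\gamma}(w)-p_\gamma(w)\|^2\le\frac{\sigma^2}{\gamma^2b}.$$

Distance bounds of the second kind are known; see Liu and Tong (2024, Theorem 4).

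Consider a random step from $w$ to $w^+\in\Omega$ with parameter $\gamma$. We say it has *noise level* $\tau$ if, conditionally on the past, for every $v\in\Omega$,
$$\Phi_\gamma(w)-\phi(v)\le\frac\gamma2\Big(\|w-v\|^2-\mathbb E\|w^+-v\|^2\Big)+\frac{\tau^2}{2\gamma}.\tag{4}$$
Taking $v=p_\gamma(w)$ in (4) gives
$$\mathbb E\|w^+-p_\gamma(w)\|^2\le\tau^2/\gamma^2 .\tag{5}$$

**Lemma 3.** *The step $w^+=p_{I,\gamma}(w)$ on $b$ fresh samples has noise level $\sigma/\sqrt b$.*

> **Algorithm 1: Minibatch-prox with localization.**
>
> **Input:** integers $T,b\ge1$ and $J\ge0$; parameters $\gamma>0$ and $X\ge1$.
>
> 1. Initialize $w_0=P_\Omega(0)$.
> 2. *(Main loop.)* For $t=1,\dots,T$, draw $b$ fresh samples $I$ and set $w_t=p_{I,\gamma}(w_{t-1})$.
> 3. Set $z_0=\frac1T\sum_{t=1}^Tw_t$.
> 4. *(Localization.)* For $j=1,\dots,J$, draw $\lceil b/4^j\rceil$ fresh samples $I$ and set $z_j=p_{I,\gamma_j}(z_{j-1})$, where $\gamma_j=8^jX^{2^{j+1}-2}\gamma$.
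>
> **Output:** $z_J$.

Proximal problems with geometrically increasing regularization have been used for small gradients (Allen-Zhu, 2018), for privacy (Feldman et al., 2020) and for high confidence (Davis et al., 2021). Here the regularization is roughly squared at each step. This is affordable because step $j$ costs about $\gamma_j\tau^2/\gamma_{j-1}^2$ in risk.

Call a random point $z$ *$(\Delta,r)$-close* if some random point $u\in\Omega$ satisfies $\mathbb E\phi(u)-\phi_*\le\Delta$ and $\mathbb E\|z-u\|^2\le r^2$. If moreover $z\in\Omega$, its expected excess risk is at most $\Delta+Lr$.

**Lemma 4.**

*(a) If the steps of the main loop have noise level $\tau$, then $z_0$ is $\big(\frac{\gamma B^2}{2T}+\frac{\tau^2}{2\gamma},\ \frac\tau\gamma\big)$-close.*

*(b) Suppose localization starts from any $(\Delta,\tau/\gamma)$-close point $z_0\in\Omega$, and its $j$-th step has noise level $2^j\tau$. If $X^{2^{J+1}}\ge L/\tau$, then*
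$$\mathbb E\phi(z_J)-\phi_*\le\Delta+9X^2\tau^2/\gamma .$$

**Theorem 5 (Exact minibatch-prox, convex losses).** *Let $\tau=\sigma/\sqrt b$, $X\ge(L/\tau)^{2^{-(J+1)}}$ and $\gamma=4X\tau\sqrt T/B$. Then Algorithm 1 uses at most $bT+b/3+J$ samples and*
$$\mathbb E\phi(z_J)-\phi_*\le\frac{5X\sigma B}{\sqrt{bT}} .$$
*In particular, $X=2$ and $J=\lceil\log\log(L\sqrt b/\sigma)\rceil$ give excess risk at most $10\sigma B/\sqrt{bT}$.*

**Theorem 6 (Exact minibatch-prox, strongly convex losses).** *Suppose the subgradient inequality holds with an additional term $\frac\lambda2\|v-w\|^2$. Let $z_0$ minimize the average of $b$ losses. Run localization with $\gamma=\lambda$, $X=2$ and $J=\lceil\log\log(L\sqrt b/\sigma)\rceil$. Then $\mathbb E\phi(z_J)-\phi_*\le36\sigma^2/(\lambda b)$.*

**Remark 7.** These two theorems use $L$ only as a Lipschitz constant of $\phi$. If $\phi$ is $\beta$-smooth and has a stationary point in $\Omega$, we may take $L=\max\{\sigma,2\beta B\}$. The term $\sqrt{\beta B^2/\varepsilon}$ in the sample size of accelerated SGD is then replaced by $\log\log(\beta B/\sigma)$.

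### 3.2 Inexact minibatch-prox

We now take $b=1$ and replace each proximal step by $K$ subgradient steps on the same sample $\xi$. Starting from $x_0=w\in\Omega$, let
$$x_k=P_\Omega\Big(\frac{k-1}{k+1}\,x_{k-1}+\frac2{k+1}\Big(w-\frac1\gamma g(x_{k-1},\xi)\Big)\Big),\qquad w^+=x_K .\tag{6}$$
This is essentially the inner loop of gradient sliding (Lan, 2016). Used in this way, it is a form of data echoing (Choi et al., 2019).

**Lemma 8.** *The step (6) has noise level $\sqrt{\sigma^2+32L^2/K}$ for every $\gamma>0$.*

**Theorem 9 (Inexact minibatch-prox).** *Let $\varepsilon\le\sigma B$. Run Algorithm 1 with $b=1$, $X=2$ and*
$$T=\lceil200\,n(\varepsilon)\rceil,\qquad\gamma=8\sigma\sqrt{2T}/B,\qquad J=\lceil\log\log(L/\sigma)\rceil .$$
*Implement the main loop by (6) with $K=\lceil32L^2/\sigma^2\rceil$ steps, and the $j$-th localization step by (6) with $\lceil K/4^j\rceil$ steps. Then $\mathbb E\phi(z_J)-\phi_*\le\varepsilon$.*

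*The method uses $O(n(\varepsilon))+\log\log(L/\sigma)$ samples and $O(L^2B^2/\varepsilon^2)$ subgradient evaluations and projections. It stores one sample and $O(1)$ vectors.*

### 3.3 Losses without a Lipschitz constant

When $L=\infty$, no finite number of localization steps satisfies the condition in Lemma 4. However, once the regularization is large compared with the dimension, we can afford to mask each step with Gaussian noise. One sample can then serve for all remaining steps. Adding noise so that samples can be reused is an idea from adaptive data analysis (Dwork et al., 2015), and Jin et al. (2025) apply it to variance reduction.

**Lemma 10.** *Let $z\in\mathbb R^d$, $\gamma>0$ and $\delta\in(0,1)$, and allow $L=\infty$. There is a procedure that uses one sample and returns $\hat w\in\Omega$ such that, with probability at least $1-2\delta$,*
$$\phi(\hat w)\le\Phi_\gamma(z)+\frac{32\,d\sigma^2}{\delta^3\gamma}.$$

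Localization multiplies $\gamma$ by $d$ within $O(\log\log d)$ steps, after which this lemma applies at negligible cost.

## 4 The sample complexity under bounded variance

Algorithm 1 uses its last samples one at a time. A learner that examines them jointly might be expected to do better. The next theorem shows that it cannot improve the exponent.

**Theorem 11 (Lower bound for all learners).** *Let $n\ge1$, $\sigma\le L<\infty$ and $d\ge(17nL^2/\sigma^2)^{2n}$, and let $\Omega$ be the ball of radius $B$. For every learner using $n$ samples, there is a problem with infinitely differentiable losses on which, with probability at least $1/2$,*
$$\phi(\hat w)-\phi_*\ge\frac{\sigma B}{16\sqrt n}\Big(\frac L\sigma\Big)^{2^{-n}} .$$

In comparison, Theorem 5 with $b=T=1$ and $J=n-1$ gives $5\sigma B(L/\sigma)^{2^{-n}}$ from $n$ samples. Once $n\ge2\lceil\log\log(L/\sigma)\rceil$, it gives $O(\sigma B/\sqrt n)$, and the two bounds agree up to a constant.

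We outline the construction. There is a large population of individuals, and one hidden direction $e_A$ for each set $A$ of at most $n$ of them. The risk rewards moving along $e_\emptyset$. It penalizes every other $e_A$, with a slope $L_{|A|}$ that depends on the size of $A$.

The loss of individual $i$ involves only the perturbed directions $e_A-\alpha_{|A|}e_{A\cup\{i\}}$ with $i\notin A$. A second sample can cancel the perturbation of the first, but leaves one indexed by a pair. A third leaves one indexed by a triple, and so on. The variance bound allows $\alpha_k\approx\sigma/L_k$, and penalizing the remainder requires $L_{k+1}\approx L_k/\alpha_k\approx L_k^2/\sigma$. This is the same squaring as in Algorithm 1.

Let $n^*(\varepsilon,\delta)$ be the least $n$ such that, on every domain, some learner achieves $\phi(\hat w)-\phi_*\le\varepsilon$ with probability at least $1-\delta$ for all problems with parameters $d,B,\sigma,L$.

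**Theorem 12 (Sample complexity).** *For all $d\ge1$, $L\in[\sigma,\infty]$, $0<\varepsilon\le\sigma B/4$ and $0<\delta\le1/8$,*
$$n^*(\varepsilon,\delta)=\Theta\Big(\frac{\sigma^2B^2}{\varepsilon^2}\log\frac1\delta+\log\log\min\Big\{d,\frac L\sigma\Big\}\Big),$$
*with absolute constants.*

In particular, for $L=\infty$ no sample size works in all dimensions, although $O(n(\varepsilon)+\log\log d)$ samples suffice in dimension $d$ at constant confidence.

## 5 Distributed minibatch-prox

Suppose several machines draw samples from the same distribution, and a communication round averages one vector across them. Woodworth et al. (2018) parallelize non-smooth problems by running accelerated SGD on Moreau envelopes of the losses. Their guarantee depends on $L$. Lemmas 2 and 4 remove this dependence from the communication cost, because localization runs on a single machine.

**Theorem 13 (Distributed minibatch-prox).** *Let $L<\infty$ and $1\le b\le n(\varepsilon)$. Machines that each store $b$ samples and $O(1)$ vectors can reach expected excess risk $\varepsilon$ in $O(\sqrt{n(\varepsilon)/b})$ communication rounds, using $O(n(\varepsilon)+\log\log(L/\sigma))$ samples in total. Each round consists of $O(\sqrt{n(\varepsilon)/b})$ independent minibatch-prox problems, which can be divided among the machines in any way.*

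## 6 Discussion and conclusion

Under bounded variance, the Lipschitz constant is almost entirely a computational parameter. It governs the number of subgradient evaluations, but it affects the number of samples only through an additive $\log\log$ term. That term cannot be removed. The independence from minibatch size and smoothness found by Wang et al. (2017) therefore extends to the variance-dependent rate, at the price of a short localization phase.

Some limitations remain. Our parameter choices use $\sigma$ and $B$, together with a bound on $L$ or $d$. The procedure of Lemma 10 returns the limit of an infinite iteration, so the case $L=\infty$ is a statement about samples only. Theorem 13 counts proximal problems and does not claim a speedup in subgradient evaluations. For $n<2\lceil\log\log(L/\sigma)\rceil$, our bounds on the minimax risk differ by a factor $O(\sqrt n)$, which does not affect Theorem 12. Finally, the hard losses are not those of a linear predictor, and we do not know whether the $\log\log$ term is needed for that class.

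## Appendix A. Proof of Proposition 1

Let $\Omega$ be the ball of radius $B$ and set $\gamma_*=\sqrt{L\sigma}/(2Bn^{3/4})$.

**Large $\gamma$.** If $\gamma\ge\gamma_*$, use the deterministic loss $-cw_1$ with $c=\min\{\gamma B/2,L\}$. Then $\hat w_1=c/\gamma\le B/2$. The excess risk is at least $\min\{\gamma_*B^2/4,\ LB/2\}$, which exceeds the claimed bound.

**Small $\gamma$.** If $\gamma<\gamma_*$, set
$$R=\min\Big\{B,\frac{\sigma}{2\gamma\sqrt n}\Big\},\qquad r=R\sqrt{1-1/n},\qquad\mu=\frac R{2n}.$$
Let $\Psi(w)=\min_v\{(\|v\|-r)_++\|v-w\|^2/(2\mu)\}$. This function is convex, radial, nonnegative, $1$-Lipschitz and $1/\mu$-smooth. It vanishes for $\|w\|\le r$ and satisfies $\Psi(w)\ge\|w\|-r-\mu/2$.

Let $i$ be uniform on $\{1,\dots,d\}$, and let $w_{-i}$ be $w$ with coordinate $i$ set to zero. Define
$$\ell(w,i)=-\frac\sigma2w_i+\frac L2\Psi(w_{-i}).$$
The gradient is $-\frac\sigma2e_i+\frac L2\nabla\Psi(w_{-i})$, which has norm at most $L$. Since $\mathbb E\|w-w_{-i}\|^2\le B^2/d$, its root mean square distance from $\frac L2\nabla\Psi(w)$ is at most $\sigma/2+LB/(2\mu\sqrt d)$. Hence (2) holds for large $d$.

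For large $d$, the sampled indices form a set $S$ of size $n$ with probability at least $1/2$. Without the $\Psi$ terms, (3) is then minimized at $R\mathbf 1_S/\sqrt n$. At that point $\|w_{-i}\|=r$ for all $i\in S$, so the nonnegative $\Psi$ terms vanish. It is therefore the solution $\hat w$.

For $i\notin S$ we have $\Psi(\hat w_{-i})\ge R-r-\mu/2\ge R/(4n)$. Since $\phi(0)=0$, for large $d$,
$$\phi(\hat w)-\phi_*\ge\Big(1-\frac nd\Big)\frac{LR}{8n}-\frac{\sigma B}{\sqrt d}\ge\frac{LR}{9n}\ge\min\Big\{\frac{LB}{9n},\ \frac{L\sigma}{18\gamma_*n^{3/2}}\Big\}.$$
Substituting $\gamma_*$ gives the claim. ∎

## Appendix B. Analysis of exact minibatch-prox

For a step from $w$, write $q(v)=\frac\gamma2\|v-w\|^2$ and $f=\phi_I+q$.

### B.1 Proof of Lemma 2

Let $g_I$ be the average subgradient on $I$. For a finitely supported probability measure $\pi$ on $\Omega$, define the affine functions
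$$A_\pi(v)=\sum_x\pi(x)\big[\phi_I(x)+\langle g_I(x),v-x\rangle\big],\qquad\bar A_\pi=\mathbb E A_\pi .$$
On $\Omega$ we have $A_\pi\le\phi_I$. Also $\sup_\pi\bar A_\pi(v)=\phi(v)$, with the supremum attained by the point mass at $v$.

The function $\bar A_\pi(v)+q(v)$ is affine in $\pi$. It is convex and continuous in $v$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) therefore gives
$$\sup_\pi\min_{v\in\Omega}\,(\bar A_\pi+q)(v)=\Phi_\gamma(w).\tag{7}$$

Fix $\pi$. Let $v_\pi$ minimize $\bar A_\pi+q$ over $\Omega$, and let $\zeta=\nabla A_\pi-\nabla\bar A_\pi$. By (2) and Jensen's inequality, $\mathbb E\|\zeta\|^2\le\sigma^2/b$. By strong convexity, every $v\in\Omega$ satisfies
$$\begin{aligned}f(v)&\ge(\bar A_\pi+q)(v_\pi)+\frac\gamma2\|v-v_\pi\|^2+(A_\pi-\bar A_\pi)(v_\pi)+\langle\zeta,v-v_\pi\rangle\\&\ge(\bar A_\pi+q)(v_\pi)+(A_\pi-\bar A_\pi)(v_\pi)-\frac{\|\zeta\|^2}{2\gamma}.\end{aligned}$$
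The point $v_\pi$ is deterministic, so the middle term has mean zero. Minimize over $v$, take expectations, and then take the supremum over $\pi$ using (7). This proves $\mathbb E\Phi_{I,\gamma}(w)\ge\Phi_\gamma(w)-\sigma^2/(2\gamma b)$.

Now let $u=p_\gamma(w)$. Strong convexity gives
$$0\le\frac\gamma2\|p_{I,\gamma}(w)-u\|^2\le f(u)-\Phi_{I,\gamma}(w).$$
Since $\mathbb Ef(u)=\Phi_\gamma(w)$, taking expectations proves the other two inequalities. ∎

We record a consequence for later use. As a Moreau envelope, $\Phi_{I,\gamma}$ is convex and $\gamma$-smooth, with gradient $\gamma(w-p_{I,\gamma}(w))$. This gradient is bounded on bounded sets, uniformly in $I$. So $H:=\mathbb E\Phi_{I,\gamma}$ is convex and $\gamma$-smooth, with $\nabla H=\mathbb E\nabla\Phi_{I,\gamma}$. By Lemma 2,
$$\Phi_\gamma-\frac{\sigma^2}{2\gamma b}\le H\le\Phi_\gamma,\qquad\mathbb E\|\nabla\Phi_{I,\gamma}(w)-\nabla H(w)\|^2\le\frac{\sigma^2}b .\tag{8}$$

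### B.2 Proof of Lemma 3

Suppose, more generally, that $w^+\in\Omega$ satisfies
$$f(v)\ge\Phi_{I,\gamma}(w)+\frac\gamma2\|w^+-v\|^2-\eta\qquad\text{for all }v\in\Omega.\tag{9}$$
For fixed $v$ we have $\mathbb Ef(v)=\phi(v)+\frac\gamma2\|v-w\|^2$. Taking expectations in (9) and applying Lemma 2 gives (4) with
$$\tau^2=\sigma^2/b+2\gamma\eta.\tag{10}$$
The exact minimizer satisfies (9) with $\eta=0$, by strong convexity. ∎

### B.3 Proof of Lemma 4

**(a)** Let $v_t=p_\gamma(w_{t-1})$, so that $\phi(v_t)\le\Phi_\gamma(w_{t-1})$. Sum (4) over $t$ with $v=w_*$, and use $\|w_0-w_*\|\le\|w_*\|\le B$. This gives
$$\frac1T\sum_{t=1}^T\mathbb E\phi(v_t)-\phi_*\le\frac{\gamma B^2}{2T}+\frac{\tau^2}{2\gamma}.$$
By convexity, $u_0=\frac1T\sum_tv_t$ satisfies the same bound. By (5) and convexity of the squared norm, $\mathbb E\|z_0-u_0\|^2\le\tau^2/\gamma^2$.

**(b)** Let $u_0$ be a point witnessing that $z_0$ is close. Put $\gamma_0=\gamma$, and $u_j=p_{\gamma_j}(z_{j-1})$ for $j\ge1$. By the assumption on $z_0$ and by (5),
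$$\mathbb E\|z_j-u_j\|^2\le4^j\tau^2/\gamma_j^2\qquad(j\ge0).$$
The point $u_{j-1}$ is feasible in the problem defining $u_j$, so
$$\phi(u_j)\le\phi(u_{j-1})+\frac{\gamma_j}2\|u_{j-1}-z_{j-1}\|^2 .$$
The expectation of the last term is at most
$$\frac{\gamma_j\,4^{j-1}\tau^2}{2\gamma_{j-1}^2}=\frac{4}{2^{j-1}}\cdot\frac{X^2\tau^2}{\gamma}.$$
Summing over $j$ gives $\mathbb E\phi(u_J)-\phi_*\le\Delta+8X^2\tau^2/\gamma$. Finally,
$$\mathbb E[\phi(z_J)-\phi(u_J)]\le\frac{L\,2^J\tau}{\gamma_J}\le\frac{L\tau X^2}{\gamma X^{2^{J+1}}}\le\frac{X^2\tau^2}\gamma .\qquad∎$$

### B.4 Proof of Theorem 5

By Lemma 3, the main loop has noise level $\tau$ and the $j$-th localization step has noise level $2^j\tau$. Lemma 4 and $X\ge1$ give
$$\mathbb E\phi(z_J)-\phi_*\le\frac{\gamma B^2}{2T}+\frac{19X^2\tau^2}{2\gamma}=\Big(2+\frac{19}8\Big)\frac{X\tau B}{\sqrt T}\le\frac{5X\tau B}{\sqrt T}.\tag{11}$$
Localization uses $\sum_{j=1}^J\lceil b/4^j\rceil\le b/3+J$ samples. ∎

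### B.5 Proof of Theorem 6

The losses $\ell(w,\xi)-\frac\lambda2\|w\|^2$ are convex, with subgradients $g(w,\xi)-\lambda w$ of the same variance. For these losses, $z_0$ and $w_*$ are the minibatch and population proximal points at the origin with parameter $\lambda$. By Lemma 2, $\mathbb E\|z_0-w_*\|^2\le\tau^2/\lambda^2$ with $\tau=\sigma/\sqrt b$. So $z_0$ is $(0,\tau/\lambda)$-close for the original problem, and Lemma 4(b) gives the claim. ∎

## Appendix C. Analysis of inexact minibatch-prox

### C.1 Proof of Lemma 8

Write $g_k=g(x_{k-1},\xi)$ and $s_k=\|x_k-x_{k-1}\|$. Fix $v\in\Omega$ and let $D_k=\|x_k-v\|^2$. The point $x_k$ minimizes
$$\langle g_k,x\rangle+q(x)+\frac{\gamma(k-1)}4\|x-x_{k-1}\|^2$$
over $\Omega$. This objective is $\gamma(k+1)/2$-strongly convex, so
$$\langle g_k,x_k-v\rangle+q(x_k)-q(v)\le\frac\gamma4\big[(k-1)D_{k-1}-(k+1)D_k-(k-1)s_k^2\big].$$
Convexity and $\|g\|\le L$ give $\ell(x_k,\xi)-\ell(v,\xi)\le\langle g_k,x_k-v\rangle+2Ls_k$.

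For $k\ge2$,
$$2Ls_k-\frac{\gamma(k-1)}4s_k^2\le\frac{4L^2}{\gamma(k-1)}\le\frac{8L^2}{\gamma k}.$$
The final bound also holds for $k=1$, because $s_1\le L/\gamma$. Since $f(x_k)\ge\Phi_{I,\gamma}(w)$, we obtain
$$k\big(\Phi_{I,\gamma}(w)-f(v)\big)\le\frac\gamma4\big[k(k-1)D_{k-1}-k(k+1)D_k\big]+\frac{8L^2}\gamma .$$
Sum over $k\le K$ and divide by $K(K+1)/2$. This yields (9) with $\eta=16L^2/(\gamma(K+1))$, and the lemma follows from (10). ∎

### C.2 Proof of Theorem 9

Set $\tau=\sqrt2\sigma$. By Lemma 8, the main loop has noise level $\tau$. The $j$-th localization step has noise level $\sigma\sqrt{1+4^j}\le2^j\tau$. The parameters satisfy $\gamma=4X\tau\sqrt T/B$ and $X^{2^{J+1}}\ge L/\tau$. Hence (11) applies and gives excess risk at most $10\sqrt2\,\sigma B/\sqrt T\le\varepsilon$.

The method draws $T+J$ samples. It evaluates at most $TK+K/3+J=O(L^2B^2/\varepsilon^2)$ subgradients. It keeps only the current sample, the center $w$, the inner iterate and a running average. ∎

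## Appendix D. Proof of Lemma 10

In this proof, set $\gamma_k=8^{k-1}\gamma$ and $\nu_k=2^k\sigma/(\delta\gamma_k)$. Let $G_1,G_2,\dots$ be independent standard Gaussian vectors. Draw one sample $\xi$ and iterate
$$y_0=z,\qquad y_k=p_{\{\xi\},\gamma_k}(y_{k-1})+\nu_kG_k .$$
Return $\lim_ky_k$ if it exists and lies in $\Omega$, and return $P_\Omega(0)$ otherwise. We compare this with an ideal sequence that does not involve $\xi$:
$$y_0'=z,\qquad u_k=p_{\gamma_k}(y'_{k-1}),\qquad y_k'=u_k+\nu_kG_k .$$

**The two laws are close.** Let $P$ be the law of $(y_k')$ and $Q_\xi$ the law of $(y_k)$ given $\xi$. The chain rule for relative entropy gives
$$\mathrm{KL}(P\,\|\,Q_\xi)=\sum_{k\ge1}\frac{\mathbb E_P\|p_{\{\xi\},\gamma_k}(y'_{k-1})-p_{\gamma_k}(y'_{k-1})\|^2}{2\nu_k^2}.$$
Since $P$ does not depend on $\xi$, we may average over $\xi$ and apply Lemma 2 to each term. We get
$$\mathbb E_\xi\mathrm{KL}(P\,\|\,Q_\xi)\le\sum_{k\ge1}\frac{\delta^2}{2\cdot4^k}=\frac{\delta^2}6 .$$
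By convexity and Pinsker's inequality, the total variation distance between $P$ and $\mathbb E_\xi Q_\xi$ is at most $\delta$.

**The ideal sequence succeeds.** Let $Z=\sum_{k\ge1}\frac12\gamma_{k+1}\nu_k^2\|G_k\|^2$, so that $\mathbb EZ=32d\sigma^2/(\delta^2\gamma)$. We have
$$\Phi_{\gamma_{k+1}}(y'_k)\le\phi(u_k)+\tfrac12\gamma_{k+1}\nu_k^2\|G_k\|^2,\qquad\phi(u_k)\le\Phi_{\gamma_k}(y'_{k-1}).$$
By induction, for every $k$,
$$\phi(u_k)+\frac{\gamma_k}2\|u_k-y'_{k-1}\|^2=\Phi_{\gamma_k}(y'_{k-1})\le\Phi_\gamma(z)+Z .$$
Since $\phi(u_k)\ge\phi_*$, almost surely $\|u_k-y'_{k-1}\|=O(8^{-k/2})$. Also $\sum_k\nu_k\|G_k\|<\infty$ almost surely. Hence $y'_k$ and $u_k$ converge to a common point $w'\in\Omega$.

Lower semicontinuity gives $\phi(w')\le\Phi_\gamma(z)+Z$. By Markov's inequality, $Z\le\mathbb EZ/\delta$ with probability at least $1-\delta$. Passing to the actual sequence loses at most another $\delta$. ∎

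## Appendix E. Proof of Theorem 11

### E.1 The construction

Set
$$X=(L/\sigma)^{2^{-n}},\qquad N=\lceil256\,n^2(L/\sigma)^4\rceil,\qquad\mu=\frac{\sigma B}{4L},$$
and
$$L_k=\frac{\sigma X^{2^k}}{2^{k+3}\sqrt n}\quad(0\le k\le n),\qquad\alpha_k=\frac{2\sqrt n}{X^{2^k}}\quad(0\le k<n),\qquad\alpha_n=0 .$$
For $k<n$ we have $\alpha_kL_k=\sigma/2^{k+2}$ and $L_{k+1}=\sqrt nL_k/\alpha_k$. Consequently,
$$\sum_{k=0}^n\alpha_kL_k\le\frac\sigma2,\qquad L_k=\frac{n^{k/2}L_0}{\alpha_0\cdots\alpha_{k-1}},\qquad\Lambda:=\sum_{k=1}^nL_k\le\frac L{8\sqrt n},\qquad\frac\sigma{8\sqrt n}\le L_0\le\frac L8 .\tag{12}$$

Index coordinates by the sets $A\subset\{1,\dots,N\}$ with $|A|\le n$. There are at most $(N+1)^n\le d$ such sets, and any remaining coordinates are unused. Let $P_k$ be the projection onto the coordinates with $|A|=k$.

For $1\le k\le n$ and $1\le i\le N$, define a linear map $M_{k,i}:\mathbb R^d\to\mathbb R^d$ by
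$$(M_{k,i}w)_A=w_A-\alpha_kw_{A\cup\{i\}}\qquad\text{if }|A|=k\text{ and }i\notin A,$$
with all other coordinates zero. For $k=n$ the second term is absent.

Let $h(x)=\sqrt{\|x\|^2+\mu^2}$. This function is convex, $1$-Lipschitz and $1/\mu$-smooth, and $\nabla h(x)$ is parallel to $x$. For $i$ uniform on $\{1,\dots,N\}$, the loss is
$$\ell(w,i)=-L_0\big(w_\emptyset-\alpha_0w_{\{i\}}\big)+\sum_{k=1}^nL_k\,h(M_{k,i}w).$$
It is convex and infinitely differentiable.

### E.2 Lipschitz constant and variance

If a vector $a$ is supported on the $k$-sets that avoid $i$, then $\|M_{k,i}^\top a-a\|=\alpha_k\|a\|$. This applies to $a=\nabla h(M_{k,i}w)$. Hence, by (12),
$$\Big\|\nabla\ell(w,i)+L_0e_\emptyset-\sum_{k=1}^nL_k\nabla h(M_{k,i}w)\Big\|\le\frac\sigma2 .\tag{13}$$
In particular $\|\nabla\ell(w,i)\|\le L_0+\Lambda+\sigma/2\le L$.

The vector $M_{k,i}w-P_kw$ has entry $-w_A$ on each $k$-set $A$ containing $i$, and entry $-\alpha_kw_{A\cup\{i\}}$ on each other $k$-set. Put $P_{n+1}=0$ and $\zeta=B\sigma^2/(8L^2)$. Using $\alpha_k^2\le4n$ and $\alpha_n=0$, we find for $\|w\|\le B$ that
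$$\mathbb E_i\|M_{k,i}w-P_kw\|^2=\frac{k\|P_kw\|^2+(k+1)\alpha_k^2\|P_{k+1}w\|^2}N\le\frac{4n^2B^2}N\le\zeta^2 .\tag{14}$$

The vector $-L_0e_\emptyset+\sum_kL_k\nabla h(P_kw)$ does not depend on $i$. By (13), (14) and the smoothness of $h$, the root mean square distance from $\nabla\ell(w,i)$ to it is at most
$$\frac\sigma2+\frac{\Lambda\zeta}\mu\le\frac\sigma2+\frac\sigma{16}.$$
Thus (2) holds.

### E.3 A direction that the sample does not see

For a set $S$ of exactly $n$ individuals, define $\kappa^S\in\mathbb R^d$ by
$$\kappa^S_A=\frac1{\alpha_0\cdots\alpha_{|A|-1}}\qquad\text{for }A\subset S,$$
with $\kappa^S_\emptyset=1$ and all other coordinates zero.

**Claim 1.** *For $i\in S$ and $t\in\mathbb R$, we have $\ell(w+t\kappa^S,i)=\ell(w,i)$.*

Take a set $A$ with $i\notin A$. If $A\subset S$, then $|A|<n$ and $A\cup\{i\}\subset S$, so $\kappa^S_A-\alpha_{|A|}\kappa^S_{A\cup\{i\}}=0$. If $A\not\subset S$, both terms vanish. The loss depends on $w$ only through these differences, which proves the claim.

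**Claim 2.** *Every $w\in\Omega$ satisfies $\phi(w)-\phi_*\ge L_0B/2-L_0\langle\kappa^S,w\rangle$.*

First, by (12),
$$\phi_*\le\phi(Be_\emptyset)=-L_0B+\Lambda\mu\le-L_0B+\frac{\sigma B}{32\sqrt n}\le-\frac34L_0B .$$
Next, $|\mathbb E_iw_{\{i\}}|\le B/\sqrt N$, and (14) gives $\mathbb E_ih(M_{k,i}w)\ge\|P_kw\|-\zeta$. Therefore
$$\phi(w)\ge-L_0w_\emptyset+\sum_{k=1}^nL_k\|P_kw\|-\frac{\sigma B}{4\sqrt N}-\Lambda\zeta .$$
Each of the last two terms has magnitude at most $\sigma B/(64\sqrt n)\le L_0B/8$.

Finally, (12) gives
$$\|P_k\kappa^S\|=\frac{\binom nk^{1/2}}{\alpha_0\cdots\alpha_{k-1}}\le\frac{L_k}{L_0}.$$
By Cauchy–Schwarz, $L_0\langle\kappa^S,w\rangle\ge L_0w_\emptyset-\sum_{k\ge1}L_k\|P_kw\|$. Hence $\phi(w)\ge-L_0\langle\kappa^S,w\rangle-L_0B/4$, and the claim follows.

### E.4 The reflection argument

Draw a Haar-distributed orthogonal matrix $U$ and present the learner with the losses $w\mapsto\ell(Uw,i)$. They satisfy the same assumptions, since $\Omega$ is a ball. The excess risk of an output $\hat w$ is $\phi(U\hat w)-\phi_*$.

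Condition on the sampled indices and on the learner's internal randomness. Both are independent of $U$, and the output becomes a function $\hat w(U)$. Choose a set $S$ of size $n$ containing the sampled indices. Let $R$ be the reflection across the hyperplane orthogonal to $\kappa^S$.

By Claim 1, the matrices $U$ and $RU$ produce the same $n$ functions. So $\hat w(RU)=\hat w(U)$, and
$$\langle\kappa^S,RU\hat w(RU)\rangle=-\langle\kappa^S,U\hat w(U)\rangle .$$
Since $RU$ has the same law as $U$, this inner product is symmetric about zero. It is therefore nonpositive with probability at least $1/2$. On that event, Claim 2 gives excess risk at least $L_0B/2=\sigma BX/(16\sqrt n)$.

Now remove the conditioning. The probability of this excess risk, averaged over $U$, is at least $1/2$. Hence it is at least $1/2$ for some fixed $U$. ∎

## Appendix F. Proof of Theorem 12

### F.1 Lower bound

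Let $\Omega$ be the ball of radius $B$ and suppose that $n$ samples suffice.

The first term is classical. Take $\ell(w,\xi)=\sigma\xi w_1$, where $\xi\in\{-1,1\}$ has mean $\pm\theta$ and $\theta=2\varepsilon/(\sigma B)\le1/2$. Any $\varepsilon$-optimal point identifies the sign of the mean. The relative entropy between the two laws is $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-3n\theta^2}$. Hence
$$n\ge\frac{\ln(1/(4\delta))}{3\theta^2}=\Omega\big(n(\varepsilon)\log(1/\delta)\big).$$
In particular $n\ge1$.

For the second term, let $L'=\sigma(5\sqrt n)^{2^n}$. Suppose that $L\ge L'$ and $d\ge(17nL'^2/\sigma^2)^{2n}$. Then Theorem 11, applied with $L'$, gives excess risk at least $5\sigma B/16>\varepsilon$ with probability at least $1/2$. This is a contradiction. Therefore
$$\min\{d,L/\sigma\}\le\big(17n(25n)^{2^n}\big)^{2n},$$
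which gives $\log\log\min\{d,L/\sigma\}\le n+O(\log(n+1))$.

### F.2 Upper bound

We make each stage of Algorithm 1 reliable. Fix $T$, and put $\gamma=\sigma\sqrt T/B$ and $\rho=\sigma B/\sqrt T=\sigma^2/\gamma$. All proximal steps use a single sample.

We use the following union bound twice. If $k$ independent events each have probability at most $s$, then at least half of them occur with probability at most $(4s)^{k/2}$.

**Candidates.** Run $k=\lceil\log_2(1/\delta)\rceil$ independent copies of the main loop. By Lemma 4(a), each average $z$ is $(\rho,\sigma/\gamma)$-close, so $\mathbb E\Phi_\gamma(z)-\phi_*\le3\rho/2$. Since $\Phi_\gamma\ge\phi_*$, Markov's inequality applies. With probability at least $1-\delta$, some copy satisfies $\Phi_\gamma(z)\le\phi_*+3\rho$.

**Selection.** Fix a candidate $z$. The variable $\Phi_{\{\xi\},\gamma}(z)-\Phi_{\{\xi\},\gamma}(w_0)$ has mean $H(z)-H(w_0)$. Writing it as the integral of the gradient along the segment from $w_0$ to $z$, we see from (8) that its variance is at most $4\sigma^2B^2$.

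An average over $32T$ fresh samples is thus within $\rho$ of the mean with probability at least $7/8$. The median of $O(\log(k/\delta))$ such averages is within $\rho$ for all candidates, with probability at least $1-\delta$. Let $z_0$ be the candidate with the smallest estimate. By (8),
$$\Phi_\gamma(z_0)\le\phi_*+3\rho+2\rho+\rho/2\le\phi_*+6\rho .$$

**Localization.** We use the robust distance estimate of Nemirovski and Yudin (1983) inside each proximal step, as in Davis et al. (2021). The number of repetitions decreases geometrically, which keeps the two terms of the theorem additive. For $j\ge1$, let
$$a_j=2^{(3/2)^{j-1}},\qquad\gamma_j=a_j^8\gamma,\qquad k_j=\Big\lceil\frac{j+\log_2(1/\delta)}{\log_2a_j}\Big\rceil .$$
Then $\sum_{j\le J}k_j\le J+9+3\log_2(1/\delta)$.

At step $j$, compute $p_{\{\xi\},\gamma_j}(z_{j-1})$ for each of $k_j$ fresh samples. For each of these points, find the smallest ball centered there that contains more than half of them. Let $z_j$ be the point whose ball is smallest.

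Put $u_j=p_{\gamma_j}(z_{j-1})$ and $R_j=2a_j\sigma/\gamma_j$. By Lemma 2, each point is farther than $R_j$ from $u_j$ with probability at most $1/(4a_j^2)$. So, except with probability $a_j^{-k_j}\le2^{-j}\delta$, more than half of the points lie within $R_j$ of $u_j$. In that case the ball around $z_j$ has radius at most $2R_j$ and contains one of these points. Thus, with probability at least $1-\delta$,
$$\|z_j-u_j\|\le3R_j=\frac{6\sigma}{\gamma a_j^7}\qquad\text{for all }j.\tag{15}$$

Since $\gamma_{j+1}=a_j^{12}\gamma$, this implies
$$\Phi_{\gamma_{j+1}}(z_j)\le\phi(u_j)+\frac{\gamma_{j+1}}2\|z_j-u_j\|^2\le\Phi_{\gamma_j}(z_{j-1})+\frac{18\rho}{a_j^2}.$$
We have $\sum_ja_j^{-2}\le1/2$. Also $\gamma_1=256\gamma$, and evaluating at $p_\gamma(z_0)$ shows that $\Phi_{\gamma_1}(z_0)-\phi_*\le256(\Phi_\gamma(z_0)-\phi_*)$. Hence, for every $J\ge1$, both $\phi(u_J)$ and $\Phi_{\gamma_{J+1}}(z_J)$ are at most $\phi_*+1545\rho$.

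**Output.** If $L/\sigma\le d$, stop at the first $J$ with $a_J\ge L/\sigma$ and return $z_J$. By (15), $\phi(z_J)\le\phi(u_J)+6\rho$.

Otherwise, stop at the first $J$ with $a_J\ge d/\delta^3$ and apply Lemma 10 at $z_J$ with parameter $\gamma_{J+1}$. With probability at least $1-2\delta$, the result has risk at most $\Phi_{\gamma_{J+1}}(z_J)+32\rho$.

In both cases $J=O(\log\log\min\{d,L/\sigma\}+\log(1/\delta))$. The excess risk is $O(\rho)$ with probability at least $1-5\delta$, and the number of samples is $O(T\log(1/\delta)+J)$. Take $T$ to be a sufficiently large multiple of $n(\varepsilon)$, and replace $\delta$ by $\delta/5$. ∎

## Appendix G. Proof of Theorem 13

We use the following guarantee of Lan (2012). Let $H$ be convex and $\beta$-smooth on a compact convex set of radius $B$, and suppose unbiased gradient estimates of variance at most $s^2$ are available. Then $T$ steps of accelerated SGD give expected error $O(\beta B^2/T^2+sB/\sqrt T)$.

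Let $\tau=\sigma/\sqrt b$ and $\gamma=\tau T/B$. Apply this method over $\Omega$ to $H=\mathbb E\Phi_{I,\gamma}$ with $|I|=b$. In each step, average the gradients $\gamma(w-p_{I,\gamma}(w))$ of $T$ independent minibatches. Each machine processes its share one minibatch at a time, and one communication round forms the average.

By (8), we have $\beta=\gamma$ and $s^2\le\tau^2/T$. So the output $z$ satisfies $\mathbb EH(z)-H(w_*)=O(\tau B/T)$. Also by (8), $H(w_*)\le\phi_*$ and $\Phi_\gamma\le H+\tau B/(2T)$. Hence $\mathbb E\Phi_\gamma(z)-\phi_*=O(\tau B/T)$.

One machine now computes $z_0=p_{I,\gamma}(z)$ on a fresh minibatch. By Lemma 2, this point is $(O(\tau B/T),\tau/\gamma)$-close, with witness $p_\gamma(z)$. The same machine runs localization with $X=2$ and $J=\lceil\log\log(L/\tau)\rceil$. By Lemma 4(b), the final expected excess risk is $O(\sigma B/(\sqrt b\,T))$.

A choice of $T=O(\sqrt{n(\varepsilon)/b})$ makes this at most $\varepsilon$. The total number of samples is $bT^2+O(b)+J=O(n(\varepsilon)+\log\log(L/\sigma))$. ∎
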